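\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\BC}{\operatorname{BC}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Bayes Errors Can Collapse as the Vicinity Grows, but Not in the Euclidean Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Bayes Errors Can Collapse as the Vicinity Grows}
\institute{}
\maketitle

\begin{abstract}
Certified robust accuracy is limited by the Bayes error of the data distribution convolved with the perturbation vicinity. Zhang and Sun, who developed this view, take it as evident that this error grows with the vicinity. We ask how far that is true. We first show that growth is guaranteed only when the vicinity is a parallelotope and its size is multiplied by an integer. We then show that for every $L^p$ norm with $1<p\le\infty$ and $p\ne2$, a larger vicinity can lower the Bayes error from nearly $1/2$ to nearly $0$. For instance, there is a two-class distribution of $32\times32$ colour images whose Bayes error is above 49.999\% at $L^\infty$ size $2/255$ and below 0.001\% at size $3/255$. Our main result is that the Euclidean norm admits no such collapse. Enlarging an $L^2$ vicinity lowers the Bayes error by at most an absolute constant factor, whatever the dimension, the two sizes, the number of classes and the distribution. The proof rests on a dimension-free maximal inequality of Nikodym type on the sphere.
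\end{abstract}

\section{Introduction}

Small perturbations of an input can change the prediction of a neural network~\cite{szegedy}. A certified model guards against this by being provably correct on a whole vicinity of the input, and it usually pays for the guarantee with accuracy. To judge whether better training could recover the loss, one needs limits that depend on the data alone.

Zhang and Sun~\cite{zs} approach such limits through Bayes errors. They spread each example uniformly over its vicinity, which turns the data distribution $D$ into a convolved distribution $D*v$, and they prove that this never lowers the Bayes error. In their Section~3.2 they also assert, without proof, that the Bayes error of $D*v$ keeps growing as the vicinity is enlarged. The effect of the vicinity size is then the subject of their third research question.

The assertion is natural, since it says that more noise makes classification harder. For Gaussian noise it is true, because a wide Gaussian is a narrow one plus independent noise. Uniform noise need not decompose in this way, as Lehmann showed on the line~\cite{lehmann}. In one dimension the Bayes error can only fall by a bounded factor. In dimension $d$, however, comparing the two noise densities only shows that enlarging the vicinity $\lambda$ times divides the error by at most $\lambda^d$. For images this is no restriction at all.

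In this work, we ask how much the Bayes error can fall when the vicinity grows. We obtain three results. First, apart from parallelotopes enlarged by an integer factor, every vicinity and every enlargement admit a distribution on which the error falls (Theorem~\ref{thm:rigid}). Second, for $L^p$ vicinities with $1<p\le\infty$ and $p\neq 2$, the fall can be total. A task that is almost a coin toss under the smaller noise can be solved almost perfectly under the larger one (Theorem~\ref{thm:collapse}). Third, for $L^2$ vicinities the factor $\lambda^d$ can be replaced by an absolute constant (Theorem~\ref{thm:euclid}). Thus, among the $L^p$ norms with $p>1$, the assertion survives up to a dimension-free factor exactly when $p=2$.

The third result is the main one, and it holds input by input. We convert any classifier for the larger noise into a classifier for the smaller noise, without looking at the data, so that the error at each input grows by at most a constant factor. We complement the analysis with an explicit collapse in the dimension of CIFAR-10, and with a description of all the error curves that $L^\infty$ vicinities can produce.

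\section{Preliminary and Problem Definition}

In this section, we fix notation, recall three facts about two-class problems, and state our question.

\subsection{Vicinities and Convolved Distributions}

Let $\V$ be the closed unit ball of a norm on $\R^d$. Throughout, $U$ is uniform on $\V$ and independent of the data, and the \emph{vicinity function} $v_\epsilon$ is the density of $\epsilon U$. A distribution $D$ is a probability measure on $\R^d\times\Y$, where $\Y$ is a finite set of labels. A classifier is a Borel map $h:\R^d\to\Y$.

\begin{definition}[Bayes error at size $\epsilon$]
For $(\mathbf{x},\mathrm{y})\sim D$, the convolved distribution $D*v_\epsilon$ is the law of $(\mathbf{x}+\epsilon U,\mathrm{y})$. Its Bayes error is
\[
\beta_D(\epsilon)=\min_h\ \Pr\big(h(\mathbf{x}+\epsilon U)\ne \mathrm{y}\big).
\]
\end{definition}

A classifier is robust at $(x,k)$ with size $\epsilon$ if it predicts $k$ on all of $x+\epsilon\V$. It is then also correct at $x+rU$ for $r\le\epsilon$. Hence every classifier satisfies
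\begin{equation}\label{eq:robust}
\text{certified robust accuracy at size }\epsilon\ \le\ 1-\beta_D(r)\qquad(0<r\le\epsilon).
\end{equation}

\subsection{Bayes Error for Two Classes}

If two classes have densities $p_0,p_1$, priors included, then the Bayes error is
\begin{equation}\label{eq:tv}
\beta=\tfrac12\big(1-\|p_0-p_1\|_1\big).
\end{equation}
Suppose the classes are balanced, with conditional densities $P_0,P_1$. The Bhattacharyya coefficient $\BC=\int\sqrt{P_0P_1}$ is multiplicative over coordinates that are independent given the label, and it satisfies the standard bounds
\begin{equation}\label{eq:bc}
\tfrac12\Big(1-\sqrt{1-\BC^2}\Big)\le\beta\le\tfrac12\BC .
\end{equation}
Finally, the \emph{parity} of several two-class distributions is obtained by concatenating independent inputs, one from each, and adding their labels modulo 2. Its signed density $p_0-p_1$ is the tensor product of the individual ones, so
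\begin{equation}\label{eq:parity}
1-2\beta=\prod\nolimits_i(1-2\beta_i).
\end{equation}

We write $|\cdot|$ for the Euclidean norm, $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

\medskip
\noindent\textbf{Problem Definition.} Given a vicinity $\V$ and a ratio $\lambda>1$, how much smaller than $\beta_D(\epsilon)$ can $\beta_D(\lambda\epsilon)$ be, and does the answer worsen with the dimension? Since the inputs can be rescaled, we take $\epsilon=1$ in Section~\ref{sec:main}.

\section{Bayes Error as a Function of the Vicinity Size}\label{sec:main}

In this section, we first decide when the Bayes error cannot fall at all. We then show that it can fall from nearly $1/2$ to nearly $0$, and finally that the Euclidean ball rules this out.

\subsection{Growth is guaranteed only for parallelotopes and integer ratios}

If the large vicinity can be tiled by copies of the small one, the large noise is a mixture of shifted small noises. This turns out to be the only reason for growth.

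\begin{theorem}\label{thm:rigid}
For a vicinity $\V$ and $\lambda>1$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\beta_D(\lambda)\ge\beta_D(1)$ for every distribution $D$.
\item[(b)] $\beta_D(\lambda)\ge\beta_D(1)$ for every two-class distribution $D$.
\item[(c)] $\V$ is a parallelotope and $\lambda$ is an integer.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (c), $\lambda\V$ is tiled by translates $z_j+\V$. The error of $h$ at size $\lambda$ is then the average of the errors of the classifiers $h(\cdot+z_j)$ at size $1$, which gives (a). Clearly (a) implies (b). Assume (b).

\emph{Step 1: the large noise is a mixture of shifted small noises.} Let $f\in C_c(\R^d)$ be real. Using its positive and negative parts as the two classes, \eqref{eq:tv} gives $\|f*v_\lambda\|_1\le\|f*v_1\|_1$. If $f*v_1\ge0$, the right side equals $\int f=\int f*v_\lambda$, and so $f*v_\lambda\ge0$. Thus $f*v_1\mapsto (f*v_\lambda)(0)$ is a well-defined positive linear functional. Every element of $C_c(\R^d)$ is dominated by some $f*v_1$, so the M.~Riesz extension theorem extends the functional to a positive Radon measure $\mu$. It follows that
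\begin{equation}\label{eq:factor}
v_\lambda=v_1*\mu\quad\text{almost everywhere.}
\end{equation}
In particular, $\mu$ is a probability measure supported in $(\lambda-1)\V$.

\emph{Step 2: $\V$ is a polytope.} By \eqref{eq:factor}, $\mu(x-\V)=\lambda^{-d}$ for almost every $x\in\lambda\V$. Let $e$ be an extreme point of $\V$. As $x\to\lambda e$, the set $(x-\V)\cap(\lambda-1)\V$ shrinks to the point $(\lambda-1)e$, by compactness and extremality. This point therefore has mass at least $\lambda^{-d}$, so there are finitely many extreme points.

\emph{Step 3: counting facets.} Let $F=\V\cap\{\phi=-1\}$ be a facet, with $\phi$ linear, and let $A$ be the density of $1+\phi(U)$. It is continuous and symmetric on $[0,2]$, and $A\ge A(0)>0$ there by the Brunn--Minkowski inequality. Projecting \eqref{eq:factor} gives a probability measure $\mu'$ on $[0,\infty)$ with
\[
\lambda^{-1}A(t/\lambda)=\int_{[0,t]}A(t-z)\,\mu'(dz)\quad\text{for almost every }t\in(0,2).
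\]
Letting $t\to0$ shows that $\mu'(\{0\})=1/\lambda$. Keeping only this atom gives $A(t/\lambda)\ge A(t)$, for all $t\in[0,2]$ by continuity. Iterating, $A(0)\ge A(t)$, so $A$ is constant. All sections of $\V$ parallel to $F$ thus have equal volume, and the cone over $F$ with apex $0$ occupies a fraction $1/(2d)$ of $\V$. Since this holds for every facet, there are exactly $2d$ facets. A symmetric polytope with $2d$ facets is a parallelotope.

Finally, $\phi(U)$ is uniform on $[-1,1]$, so its characteristic function vanishes at $\pi$. By \eqref{eq:factor} so does that of $\lambda\phi(U)$. Hence $\sin(\lambda\pi)=0$.
\qed
\end{proof}

In particular, for $L^2$ vicinities in dimension $d\ge2$, growth fails for every ratio $\lambda>1$. The optimal robust error itself is still monotone in the size, because vicinities are nested. What fails is the monotonicity of the Bayes error used to bound it.

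\subsection{The Bayes error can collapse when $p\ne2$}

Theorem~\ref{thm:rigid} does not say how large the fall is. In high dimension it can be as large as two classes permit.

\begin{theorem}\label{thm:collapse}
Let $1<p\le\infty$ and $p\ne2$. There is a set $\Lambda_p\subset(1,\infty)$ with finitely many points in each bounded interval, and with $\Lambda_\infty=\{2,3,\dots\}$, for which the following holds. For every $\lambda\in(1,\infty)\setminus\Lambda_p$, every $\eta>0$ and all large $d$, some balanced two-class distribution $D$ on $\R^d$ satisfies, for the $L^p$ vicinity,
\[
\beta_D(1)\ge\tfrac12-\eta\qquad\text{and}\qquad\beta_D(\lambda)\le\eta .
\]
\end{theorem}

\begin{proof}
Let $\nu$ be the density on $\R$ proportional to $e^{-|x|^p/p}$, or uniform on $[-1,1]$ if $p=\infty$, and let $\nu_r(x)=\nu(x/r)/r$. The characteristic function $\hat\nu$ is entire of finite order. If it had no zero, it would be the exponential of a polynomial by Hadamard's theorem. Marcinkiewicz's theorem~\cite{marc} says that such a characteristic function is Gaussian, and $\nu$ is not. So we can fix a zero $\omega\in\mathbb C$, which we take real if possible, with $\omega=\pi$ for $p=\infty$. Put $\Lambda_p=\{\lambda>1:\hat\nu(\lambda\omega)=0\}$, and fix $\lambda>1$ outside this set.

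Call $(\mu,f)$ \emph{admissible} if $\mu$ is a probability measure on $\R$, $f$ is a real function with $\int f=0$, and $|f|\,dx$ is at most a multiple of $\mu$. For such a pair, let
\[
I_r=\int\frac{(f*\nu_r)^2}{\mu*\nu_r}.
\]
We claim that for every $H>0$ some admissible pair has $I_\lambda>HI_1$.

\emph{Case 1: $\omega$ is real.} Let $\mu$ be the centred Gaussian density of variance $L^2$, and let $f(x)=\mu(x)\sin\omega x$. As $L\to\infty$, both $\mu*\nu_r-\mu$ and $f*\nu_r-\hat\nu(r\omega)f$ tend to $0$ in $L^1$. The map $(u,q)\mapsto u^2/q$ is Lipschitz on $\{|u|\le q\}$, so
\begin{equation}\label{eq:real}
I_r\to\tfrac12\hat\nu(r\omega)^2\qquad\text{for every }r>0 .
\end{equation}
The limit is zero for $r=1$ and positive for $r=\lambda$.

\emph{Case 2: $\hat\nu$ has no real zero.} Then $p<\infty$ and $\nu>0$. Suppose that $I_\lambda\le HI_1$ for all admissible pairs. Choose a real odd $u\in C_c^\infty$ with $\hat u(\omega)\ne0$, and an even cutoff $\varphi\in C_c^\infty$ with values in $[0,1]$ that equals $1$ near $0$. Define real odd Schwartz functions $f_j$ by $\hat f_j=\varphi(\cdot/j)\,\hat u/\hat\nu$. Then $f_j*\nu\to u$ in the Schwartz topology.

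For $0<\alpha\le\frac12$, let $\mu_\alpha$ be the mixture of a point mass at $0$, with weight $1-\alpha$, and a Cauchy law, with weight $\alpha$. Each $(\mu_\alpha,f_j)$ is admissible, and $1/(\mu_\alpha*\nu)$ grows at most quadratically. Therefore
\[
\limsup_j\int\frac{(f_j*\nu_\lambda)^2}{\mu_\alpha*\nu_\lambda}\le H\int\frac{u^2}{\mu_\alpha*\nu}\le2H\int\frac{u^2}{\nu}<\infty .
\]
Since $\mu_\alpha*\nu_\lambda$ is bounded, the functions $f_j*\nu_\lambda$ are bounded in $L^2$. By Plancherel's theorem they converge in $L^2$ to the function $w$ with $\hat w=\hat u\,\hat\nu(\lambda\,\cdot)/\hat\nu$, which does not depend on $\alpha$. Fatou's lemma, first as $j\to\infty$ and then as $\alpha\to0$, gives $\int w^2/\nu_\lambda<\infty$. As $p>1$, the Cauchy--Schwarz inequality shows that $w$ has all exponential moments. So $\hat w$ is entire, and $\hat w\,\hat\nu=\hat u\,\hat\nu(\lambda\,\cdot)$ holds on $\mathbb C$. At $\omega$ the left side vanishes and the right side does not. This contradiction proves the claim.

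\emph{Amplification.} Take a pair with $I_\lambda>HI_1$ and put $\theta=\sqrt H/I_\lambda$. For small $\tau>0$, let the two classes have $n=\lfloor\theta/\tau^2\rfloor$ independent coordinates, with laws $\mu+\tau f$ and $\mu-\tau f$ respectively. Under the noise $\nu_r$, one coordinate has $\BC=1-\tau^2I_r/2+O(\tau^4)$. The coefficient of all $n$ coordinates thus tends to $e^{-\theta I_r/2}$ as $\tau\to0$. Here $\theta I_1<1/\sqrt H$ and $\theta I_\lambda=\sqrt H$. By \eqref{eq:bc}, for large $H$ and small $\tau$, the Bayes error exceeds $\frac12-\frac\eta2$ under the noise $\nu_1^{\otimes n}$ and is below $\frac\eta2$ under $\nu_\lambda^{\otimes n}$.

\emph{Passing to the $L^p$ ball.} For $p<\infty$, the first $n$ coordinates of $d^{1/p}U$ have density proportional to $(1-\|x\|_p^p/d)_+^{(d-n)/p}$. This converges to $\nu^{\otimes n}$ in $L^1$ as $d\to\infty$. For $p=\infty$ their law is exactly $\nu^{\otimes n}$. Place the problem above, scaled by $d^{-1/p}$, in the first $n$ coordinates. Let the other coordinates be uniform on a large cube, independently of the rest. As that cube grows, removing the noise from these other coordinates changes the convolved distribution by $o(1)$ in total variation, and then they carry no information. For large $d$ and a large cube, both Bayes errors are therefore within $\eta/2$ of the values above.
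\qed
\end{proof}

Intuitively, the label is written at a frequency that the smaller noise erases and the larger noise lets through. For $p=2$ the limiting marginal is Gaussian and no such frequency exists. This only shows that one construction fails, since other distributions could exploit the sharp boundary of the ball. We now exclude all of them.

\subsection{The Bayes error cannot collapse when $p=2$}

In this subsection, $\V$ is the Euclidean unit ball.

\begin{theorem}\label{thm:euclid}
There is an absolute constant $C$ with the following property. For every dimension $d$, every $\lambda>1$ and every classifier $h$, there is a classifier $g$ such that
\begin{equation}\label{eq:pointwise}
\Pr\big(g(x+U)\ne k\big)\le C\,\Pr\big(h(x+\lambda U)\ne k\big)\quad\text{for all }x\in\R^d,\ k\in\Y .
\end{equation}
Consequently, $\beta_D(\epsilon)\le C\beta_D(\epsilon')$ for every distribution $D$ and all $0<\epsilon\le\epsilon'$.
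\end{theorem}

The plan is as follows. When two small vicinities with different labels share a point, we move that point at random while keeping it in both large vicinities. The classifier $h$ must then be wrong for one of the two labels, and we charge the shared point to that label. The difficulty is that the overlap of two balls lies mostly in a thin slab. Thin slabs with freely chosen directions can pile up on a small set, as in the Kakeya and Nikodym problems, and a small error set of $h$ could then be charged too often. The next lemma says that suitably shaped slabs on the sphere cannot pile up.

Let $\Sp$ be the unit sphere of $\R^d$, with uniform probability measure $\sigma$. Fix $r_0\in(0,1)$ and put $s_0=1-r_0^2$. For $u\in\Sp$ and a unit vector $f\perp u$, give each $w\in\Sp$ the coordinates $X,Y$ defined by
\[
\ip wu=r_0(1+s_0X),\qquad \ip wf=\sqrt{s_0/d}\;Y .
\]
Let $G_u$ be the measure on $\Sp$ under which $X$ has Lebesgue measure on $[-\frac1{20},\frac1{20}]$ and, given $X$, the component of $w$ orthogonal to $u$ has a uniform direction. Let $c_0\le 1/1600$ be a small absolute constant, fixed in Appendix~\ref{app}.

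\begin{definition}[Plank]
A plank at $u$ is a set $\T_u=\{w\in\Sp:|Y|\le1,\ |X+\kappa Y|\le\delta\}$, given by a unit vector $f\perp u$ and numbers $\kappa\ge0$ and $\delta$ with $\max(\kappa^2,1/d)\le\delta\le c_0$. We write $K_u$ for the density, with respect to $\sigma$, of $\delta^{-1}G_u$ restricted to $\T_u$.
\end{definition}

Note that $|X|\le\kappa+\delta\le\frac1{20}$ on a plank.

\begin{lemma}\label{lem:plank}
Let $d\ge16$ and $r_0\in(0,1)$. For every Borel set $E\subset\Sp$ and every Borel choice of a plank at each $u\in E$,
\[
\Big\|\int_EK_u\,\sigma(du)\Big\|_{L^2(\sigma)}^2\lesssim\sigma(E).
\]
\end{lemma}

The proof is in Appendix~\ref{app}. We use the lemma to build the random move. Call a pair $u_0,u_1\in\V$ \emph{generic} if it is linearly independent, or if $d=1$.

\begin{lemma}\label{lem:move}
Let $\lambda>1$. One can measurably assign to each generic pair a random vector $Z=Z(u_0,u_1)$, with a law that is symmetric in $u_0,u_1$, such that the following hold.
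\begin{enumerate}
\item[(a)] Both $u_0+Z$ and $u_1+Z$ lie in $\lambda\V$.
\item[(b)] Let $A\subset\lambda\V$ and $E\subset\V$ be Borel. Suppose each $u_0\in E$ has a generic partner $u_1$, chosen in a Borel way, with $\Pr(u_0+Z\in A)\ge\frac12$. Then $\Pr(U\in E)\lesssim\Pr(\lambda U\in A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put
\[
m=\lambda^2-1,\qquad s=m/\lambda^2,\qquad \ell=\sqrt{m/d},\qquad N=s/\ell,\qquad \iota=\lambda^2/d .
\]
Then $s\le\min(1,m)$, $N^2=sd/\lambda^2$ and $\iota=\ell/N=s/N^2$.

\emph{Step 1: the case $N<4$.} If $\lambda\le2$, take $Z=0$. Then $E\subset A$, and (b) follows from $\lambda^d\le e^{md/2}\le e^{128}$. If $\lambda>2$, take $Z$ uniform on $(\lambda\V-u_0)\cap(\lambda\V-u_1)$. The volume of this set, relative to $\lambda\V$, is at least the probability that the first coordinate of $U$ exceeds $1/\lambda$. Here $1/\lambda\le\min(\frac12,5/\sqrt d)$, so this probability is bounded below by an absolute constant. If $E$ is nonempty, we get $\Pr(\lambda U\in A)\gtrsim1$, which gives (b).

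From now on $N\ge4$. Hence $d\ge sd\ge16$, $\ell\le s/4$ and $\iota\le s/16$.

\emph{Step 2: the move.} Let $\mathcal P$ be the plane spanned by $u_0,u_1$. Let $e=(u_0-u_1)/|u_0-u_1|$, and let $e'\in\mathcal P$ be a unit vector orthogonal to $e$. Put
\[
a_i=|\ip{u_i}e|/|u_i|,\qquad a=\max(a_0,a_1),\qquad M=aN .
\]
Note that $0<|u_0-u_1|\le2a$. Draw $(z_1,z_2)$ uniformly from $\frac1{10(1+M)}\big([-\ell,\ell]\times[-s,s]\big)$, and independently draw $\Theta$ uniformly from $[\iota,2\iota]$. Let $Z=z_1e+z_2e'+Z_\perp$, where $Z_\perp$ has an independent uniform direction in $\mathcal P^\perp$ and the length that makes
\[
|Z|^2+\ip Z{u_0+u_1}=m-\Theta .
\]
Such a length exists because $|z_1e+z_2e'|\le s/9$ and $\Theta\le m/8$. The law of $Z$ is symmetric in the pair. Moreover $|\ip Z{u_0-u_1}|\le 2a\ell/(10M)\le\iota$, so
\[
Q:=|u_0+Z|^2-|u_0|^2=m-\Theta+\ip Z{u_0-u_1}\in J:=[m-3\iota,\,m]\subset[\tfrac{13}{16}m,\,m].
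\]
This proves (a) for $u_0$, and by symmetry for $u_1$.

\emph{Step 3: a reference law.} Write $u_0=tu$ with $0<t\le1$ and $u\in\Sp$. Changing the sign of $e$ if necessary, write $e=a_0u+b_0f$, where $b_0\ge0$ and $f\in\mathcal P$ is a unit vector orthogonal to $u$. Let $W=u_0+Z$, $\xi_1=\ip Wu-t$ and $\xi_2=\ip Wf$. Then $|\xi_1|\le s/9$. Also $|\xi_2|\le|z_1|+a|z_2|$, $as=M\ell$ and $z_1=a_0\xi_1+b_0\xi_2$. Hence $W$ lies in the set
\[
\mathcal R=\big\{|\xi_2|\le\ell/10,\ \ |a_0\xi_1+b_0\xi_2|\le\ell/M\big\}.
\]
The triple $(Q,\xi_1,\xi_2)$ has density $\lesssim(1+M)^2/(\iota s\ell)$.

We compare $W$ with a law that does not depend on $u_1$. Let $\Gamma_{tu}$ be the law of
\[
(t+\xi_1)u+\sqrt{Q-2t\xi_1-\xi_1^2}\ \theta ,
\]
where now $Q$, $\xi_1$ and $\theta$ are independent and uniform on $J$, $[-s/9,s/9]$ and $\Sp\cap u^\perp$. The quantity under the root lies in $[m/2,2m]$, and $\sqrt d\,\ip\theta f$ has density $\gtrsim1$ on $[-1,1]$. Under $\Gamma_{tu}$, the triple $(Q,\xi_1,\xi_2)$ therefore has density $\gtrsim1/(\iota s\ell)$ on $J\times[-s/9,s/9]\times[-\ell/10,\ell/10]$. Under both laws, given the triple, the direction in $\mathcal P^\perp$ is uniform. So for $tu\in E$,
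\begin{equation}\label{eq:dom}
\tfrac12\le\Pr(W\in A)\lesssim(1+M)^2\,\Gamma_{tu}(A\cap\mathcal R).
\end{equation}

\emph{Step 4: one sphere at a time.} Let $A_R=\{w\in\Sp:\sqrt R\,w\in A\}$ and $E_t=\{u\in\Sp:tu\in E\}$, and let $\E_Q$ denote the average over $Q\in J$. We claim that
\begin{equation}\label{eq:sphere}
\sigma(E_t)\lesssim\psi\cdot\E_Q\,\sigma(A_{t^2+Q}),\qquad\text{where }\psi=1+sd(1-t^2).
\end{equation}
Let $E_t'$ be the part of $E_t$ on which $t\ge\frac12$, $a_0\ge a/2$ and $M\ge8/\sqrt{c_0}$. Let $E_t''$ be the rest.

On $E_t''$ we have $(1+M)^2\lesssim\psi$. This is clear if $M<8/\sqrt{c_0}$. Otherwise, since $M^2\le a^2sd$, it suffices to check that $1-t^2\ge\frac34a^2$. That holds if $t<\frac12$. If $a_0<a/2$, then $a=a_1$. The components of $u_0$ and $u_1$ orthogonal to $e$ coincide, so $t^2(1-a_0^2)\le1-a^2$, and again $1-t^2\ge a^2-a_0^2\ge\frac34a^2$. By rotation invariance, $\int\Gamma_{tu}(A)\,\sigma(du)=\E_Q\,\sigma(A_{t^2+Q})$. Integrating \eqref{eq:dom} thus bounds $\sigma(E_t'')$ as required.

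On $E_t'$ we use planks. Fix $Q\in J$ and put $R=t^2+Q\in[\lambda^2/4,\lambda^2]$ and $r_0=t/\sqrt R$. Then $s_0=Q/R$ and $ts_0\in[s/4,4s]$. The point $w=W/\sqrt R$ has coordinates $X=\xi_1/(ts_0)$ and $Y=\xi_2\sqrt{d/Q}$. Since $a_0ts_0\ge as/8=M\ell/8$, on $\mathcal R$ we have
\[
|Y|\le1,\qquad|X+\kappa Y|\le\frac8{M^2},\qquad\text{where }\kappa=\frac{b_0\sqrt{Q/d}}{a_0ts_0}\le\frac8M .
\]
As $8/\sqrt{c_0}\le M\le\sqrt d$, the choice $\delta=64/M^2$ defines a plank that contains these points. Given $Q$, the law of $w$ under $\Gamma_{tu}$ is at most $18\,G_u$ on this plank. So \eqref{eq:dom} gives $1\lesssim\E_Q\int_{A_{t^2+Q}}K_u\,d\sigma$, where $K_u$ depends on $Q$. Integrating over $u\in E'_t$, and applying the Cauchy--Schwarz inequality and Lemma~\ref{lem:plank}, we get
\[
\sigma(E_t')\lesssim\sqrt{\sigma(E_t')}\ \E_Q\sqrt{\sigma(A_{t^2+Q})}.
\]
With Jensen's inequality, this proves \eqref{eq:sphere}.

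\emph{Step 5: integrating over the radius.} Let $T=t^2$ and $R=T+Q$ with $Q\in J$. Then $R/\lambda^2\ge T+s(1-T)-3/d$, and we deduce that
\begin{equation}\label{eq:radial}
\psi^3\,T^{d/2-1}\lesssim(R/\lambda^2)^{d/2-1}.
\end{equation}
Indeed, if $sd(1-T)\ge6$, then $R/\lambda^2\ge T(1+s(1-T)/2)$, and the last factor raised to the power $d/2-1$ is at least $e^{sd(1-T)/16}\gtrsim\psi^3$. Otherwise $\psi\le7$, $T\ge\frac12$ and $R/\lambda^2\ge T(1-6/d)$, while $(1-6/d)^{d/2}\ge e^{-6}$.

Next, fix $R$ and regard $T=R-Q$ as a function of $Q$. Since $J$ has length $3\iota$ and $\iota sd=m$,
\begin{equation}\label{eq:avg}
\E_Q\big[\psi^{-2}\one_{0\le T\le1}\big]\le\min\Big(1,\frac1{3m}\Big)\le\frac2{\lambda^2}.
\end{equation}
The variable $|U|^2$ has density $\frac d2T^{d/2-1}$. Applying \eqref{eq:sphere}, substituting $R=T+Q$, and using \eqref{eq:radial} and \eqref{eq:avg}, we obtain
\[
\Pr(U\in E)\lesssim\int_0^{\lambda^2}\sigma(A_R)\,\frac d2\Big(\frac R{\lambda^2}\Big)^{d/2-1}\frac{dR}{\lambda^2}=\Pr(\lambda U\in A).
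\]
This is (b).
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:euclid}]
Let $A_{x,k}=\{w\in\lambda\V:h(x+w)\ne k\}$. Call $(x,k)$ an \emph{anchor} if $x\in\mathbb Q^d$ and $\Pr(\lambda U\in A_{x,k})<\frac12$. Each $x$ is an anchor for at most one label. For an anchor, let $E_{x,k}$ be the set of $u_0\in\V$ for which there is $x'\in\mathbb Q^d\setminus\{x\}$ such that $u_0$ and $u_1=u_0+x-x'$ form a generic pair in $\V$ and
\[
\Pr\big(u_0+Z(u_0,u_1)\in A_{x,k}\big)\ge\tfrac12 .
\]
Taking the first such $x'$ in an enumeration of $\mathbb Q^d$, Lemma~\ref{lem:move}(b) gives
\begin{equation}\label{eq:bad}
\Pr(U\in E_{x,k})\lesssim\Pr\big(h(x+\lambda U)\ne k\big).
\end{equation}

Say that the anchor \emph{claims} $z\in\R^d$ if $z-x\in\V\setminus E_{x,k}$. Suppose that two anchors $(x,k)$ and $(x',k')$ with $k\ne k'$ claim the same $z$. Then $x\ne x'$, and outside a null set of $z$ the pair $z-x$, $z-x'$ is generic. Let $Z$ be its move. By Lemma~\ref{lem:move}(a), $z+Z$ lies in both large vicinities. The label $h(z+Z)$ always differs from $k$ or from $k'$, so it differs from one of them with probability at least $\frac12$. By the symmetry of $Z$, either $z-x\in E_{x,k}$ or $z-x'\in E_{x',k'}$, a contradiction.

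There are countably many anchors. So for almost every $z$, all anchors that claim $z$ have the same label. Let $g(z)$ be this label, and a fixed label elsewhere. By \eqref{eq:bad}, inequality \eqref{eq:pointwise} holds at every anchor. For the other pairs in $\mathbb Q^d\times\Y$ it is trivial once $C\ge2$. Both sides are continuous in $x$, so it holds everywhere. Finally, take $h$ to be a Bayes classifier of $D*v_\lambda$ and integrate \eqref{eq:pointwise} against $D$.
\qed
\end{proof}

In terms of \eqref{eq:robust}, searching over smaller $L^2$ vicinities improves the lower bound $\beta_D(\epsilon)$ on the robust error by at most a constant factor. We have not optimised $C$, and the value given by the proof is large. By Theorem~\ref{thm:rigid}, it cannot be $1$.

\section{Examples and Results}

In this section, we look more closely at $L^\infty$ vicinities, the usual choice in certified training. We answer two questions, both in closed form.

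\medskip
\noindent\emph{RQ1: Can the collapse occur at a realistic dimension and size?} Theorem~\ref{thm:collapse} is asymptotic, but the input format of CIFAR-10 is already large enough. As in the definition of $D*v_\epsilon$, perturbed pixels are not clipped.

\begin{proposition}\label{prop:image}
There is a balanced two-class distribution $D$ on $\{0,\frac1{255},\dots,1\}^{3072}$ such that, for the $L^\infty$ vicinity,
\[
\beta_D(2/255)>0.49999\qquad\text{and}\qquad\beta_D(3/255)<0.00001 .
\]
\end{proposition}

\begin{proof}
Measure pixels in units of $1/255$. Give the value $2j-1$ the probability $w_j=\frac2{129}\sin^2\frac{\pi j}{129}$ and the label $j\bmod2$, for $1\le j\le128$. Put $w_j=0$ for other $j$. The symmetry $j\mapsto129-j$ shows that the labels are balanced.

At size $2$, a point of $(2j-1,2j+1)$ can come only from the indices $j$ and $j+1$. The two conditional densities there are $w_j/2$ and $w_{j+1}/2$. At size $3$, a point of $(2j-2,2j)$ can come only from $j-1$, $j$ and $j+1$, and the densities are $w_j/3$ and $(w_{j-1}+w_{j+1})/3$. The coefficients at the two sizes are thus
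\[
\BC_2=\sum_j\sqrt{w_jw_{j+1}}=\cos\frac\pi{129},\qquad
\BC_3=\frac23\sum_j\sqrt{w_j(w_{j-1}+w_{j+1})}\le\sqrt{\frac89},
\]
where the last step is the Cauchy--Schwarz inequality.

Form a block of $256$ pixels that are independent given a common label. By \eqref{eq:bc}, its Bayes error satisfies $(1-2\beta)^2\le1-\cos^{512}\frac\pi{129}\le256(\frac\pi{129})^2<0.152$ at size $2$, and $\beta\le\frac12(\frac89)^{128}<1.5\cdot10^{-7}$ at size $3$. Let $D$ be the parity of $12$ blocks. By \eqref{eq:parity}, $1-2\beta_D<0.152^6<1.3\cdot10^{-5}$ at size $2$, and $\beta_D<12\cdot1.5\cdot10^{-7}$ at size $3$.
\qed
\end{proof}

For this distribution, \eqref{eq:robust} with $r=\epsilon=3/255$ leaves room for a certified robust accuracy of 99.999\%. With $r=2/255$ it shows that no classifier exceeds 50.001\%.

\medskip
\noindent\emph{RQ2: What shapes can the curve $\epsilon\mapsto\beta_D(\epsilon)$ take?} Theorem~\ref{thm:rigid} forces growth along integer multiples. On any finite set of sizes, this is the only constraint.

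\begin{corollary}
Let $\epsilon_1,\dots,\epsilon_n>0$ and $b_1,\dots,b_n\in[0,\frac12]$. For the $L^\infty$ vicinity, the vector $(b_i)$ is a limit of vectors $(\beta_D(\epsilon_i))$, over two-class distributions in arbitrary dimensions, if and only if $b_i\le b_j$ whenever $\epsilon_j/\epsilon_i$ is an integer.
\end{corollary}

\begin{proof}
Necessity follows from Theorem~\ref{thm:rigid}. For sufficiency, note that \eqref{eq:real} is valid for any real frequency $\omega\neq0$. Take $\omega=\pi/\epsilon_i$ and amplify as in Theorem~\ref{thm:collapse}. This gives a distribution $D_i$ whose Bayes error is nearly $\frac12$ at the listed integer multiples of $\epsilon_i$, and nearly $0$ at the other listed sizes. Let $I$ be a set of indices closed under passing to integer multiples. By \eqref{eq:parity}, the parity of the $D_i$ with $i\in I$ approximates the vector $\frac12\one_I$. For $I=\emptyset$, use two distant points.

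The vector $(b_i)$ is a convex combination of such vectors, by its level sets. Pad the corresponding distributions with zeros to a common dimension and mix them. Record the component in one more coordinate, using values more than $2\max_i\epsilon_i$ apart. The Bayes error of the mixture is then the same convex combination.
\qed
\end{proof}

\section{Related Works}

Our question comes from Zhang and Sun~\cite{zs}, whose Theorem~2 compares size $\epsilon$ with size $0$. That theorem is unaffected by our results. The same authors later applied convolved distributions to probabilistic robustness~\cite{zs2}, in which a classifier may err on a small fraction of each vicinity~\cite{robey}. They prove monotonicity in that fraction, whereas \eqref{eq:pointwise} compares two sizes. Training on noisy inputs is also central to randomized smoothing~\cite{cohen}, and its cost in accuracy is analysed in~\cite{gao,mohapatra,pal}. Franceschi et al.~\cite{franceschi} compare robustness to uniform $L^p$ noise with adversarial robustness for a given classifier. We know of no earlier dimension-free comparison of Bayes errors at two radii of a Euclidean ball.

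The closest results belong to the comparison of statistical experiments. By the criterion of Boll, generalised by Torgersen~\cite{torgersen}, one additive noise is more informative than another exactly when it is a convolution factor of the other. Step~1 of Theorem~\ref{thm:rigid} is a two-class form of this criterion, and we claim no novelty for that step. Lehmann~\cite{lehmann} found the integer condition for uniform noise on the line, and Theorem~\ref{thm:rigid} extends it to all norms. Equation~\eqref{eq:factor} is a weak tiling in the sense of Lev and Matolcsi~\cite{lev}. Dytso et al.~\cite{dytso} study convolution factors of the densities $e^{-|x|^p}$. Factorisation results of this kind decide whether an exact comparison holds. They do not separate $L^2$ from $L^\infty$ in the way that Theorems~\ref{thm:collapse} and~\ref{thm:euclid} do, since the Euclidean ball has no such factorisation for any ratio when $d\ge2$. For unlabelled log-concave inputs and log-concave noise, Aishwarya et al.~\cite{aishwarya} prove that shrinking the input lowers the R\'enyi entropies of the noisy output.

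Several of our tools are borrowed. The comparison of $I_1$ with $I_\lambda$ is related to the $\chi^2$ criterion for less noisy channels of Makur and Polyanskiy~\cite{makur}. Amplification by repetition and parity is the polarization method of Sahai and Vadhan~\cite{sahai}. The proof of Lemma~\ref{lem:plank} follows C\'ordoba's strategy~\cite{cordoba} of bounding a maximal function through pairwise intersections. In the plane that strategy loses a logarithm, because of nearly parallel pairs. The shape of our planks and a positive definite weight remove this loss, uniformly in the dimension.

\section{Conclusion}

We asked whether a larger vicinity makes the convolved classification problem harder. It is guaranteed to do so only for parallelotopes and integer ratios. For $L^p$ vicinities with $1<p\le\infty$, there is a dichotomy. If $p\ne2$, the Bayes error can fall from nearly $1/2$ to nearly $0$. If $p=2$, it can fall by at most an absolute constant factor. When a Bayes error is used to bound certified robust accuracy in $L^\infty$, it is therefore worth maximising over all smaller sizes. The case $p=1$ of the dichotomy and the best Euclidean constant remain open.

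\appendix

\section{Proof of the Plank Inequality}\label{app}

We prove Lemma~\ref{lem:plank} by estimating the intersection of the planks at two points $u,u'\in E$. A prime always marks a quantity attached to $u'$, and never a derivative.

\subsection{A Weight That Suppresses Opposite Planks}

Let $\Pi$ be the measure on triples $(u,u',w)$ under which $w\sim\sigma$ and, given $w$, the pair $(u,u')$ has measure $G_w\otimes G_w$. The density of $G_u$ at $w$ depends only on $\ip uw$, so it is symmetric in $u$ and $w$. Expanding both squares,
\begin{equation}\label{eq:weight}
\Big\|\int_EK_u\,d\sigma\Big\|^2+\Big\|\int_EK_u\,f\,d\sigma\Big\|^2
=\int_{u,u'\in E}\frac{|f+f'|^2}{2}\cdot\frac{\one\{w\in\T_u\cap\T_{u'}\}}{\delta\delta'}\,d\Pi ,
\end{equation}
where the second norm is that of an $\R^d$-valued function and we used $1+\ip f{f'}=|f+f'|^2/2$. It suffices to bound the right side.

Write $r=\ip uw$, $r'=\ip{u'}w$ and $q=\ip u{u'}$, and define $\chi$ by
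\[
q=rr'+\chi\sqrt{(1-r^2)(1-r'^2)} .
\]
Let $n$ be the normalised component of $u'$ orthogonal to $u$, and define $n'$ symmetrically. Under $\Pi$, the coordinates $(X,X')$ have Lebesgue measure on $[-\frac1{20},\frac1{20}]^2$. Independently of them, $\chi$ is distributed as one coordinate of a uniform unit vector in $\R^{d-1}$. Given $(X,X',\chi)$, the triple $(u,u',w)$ is uniformly rotated. In particular $u\sim\sigma$, and given $u$, the vector $n$ is uniform on $\Sp\cap u^\perp$.

By the fourth moment, each of the events $|\chi|>\frac12$, $|\ip nf|>\frac12$ and $|\ip{n'}{f'}|>\frac12$ has $\Pi$-measure $\lesssim\sigma(E)/d^2$ within $\{u,u'\in E\}$. The integrand in \eqref{eq:weight} is at most $2d^2$. These events contribute $\lesssim\sigma(E)$, and we discard them.

\subsection{Coordinates with the Two Base Points Fixed}

We have $r,r'\in[0.95\,r_0,1.05\,r_0]$ and $1-r^2,1-r'^2\in[0.89\,s_0,1.1\,s_0]$. Put
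\[
b=\frac{q-r_0^2-s_0\chi}{r_0^2s_0},\qquad\text{so that}\qquad
\frac{\partial b}{\partial X}=\frac1{r_0}\Bigg(r'-r\chi\sqrt{\frac{1-r'^2}{1-r^2}}\Bigg)\in\Big[\frac13,2\Big].
\]
The same bounds hold for $\partial b/\partial X'$, and $b=0$ at $X=X'=0$. Hence
\begin{equation}\label{eq:b}
|b|\le2(|X|+|X'|)\le1\qquad\text{and}\qquad dX\,dX'\le3\,dX\,db .
\end{equation}

Now fix $\chi$ and $b$, which determine $q$, and fix $u$ and $u'$. Then $X$ ranges over an interval, and $X'$ is a function of $X$ with $-dX'/dX\in[\frac16,6]$. The remaining freedom is the direction of the component of $w$ orthogonal to $u$ and $u'$, which is uniform. Let $z$ be $\sqrt d$ times this unit direction. The projection $\bar z$ of $z$ on any plane in $\{u,u'\}^\perp$ has density
\begin{equation}\label{eq:density}
\frac{d-4}{2\pi d}\Big(1-\frac{|\bar z|^2}d\Big)_+^{(d-6)/2}\le e^{-|\bar z|^2/4}.
\end{equation}

Put $\phi=\sqrt d\,\ip nf$ and $\phi'=\sqrt d\,\ip{n'}{f'}$. Decomposing $w$ along $u$, $n$ and $z$ gives
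\begin{equation}\label{eq:Y}
Y=A\phi+B\ip zf,\qquad Y'=A'\phi'+B\ip z{f'},
\end{equation}
where
\[
A=\frac{\ip wn}{\sqrt{s_0}}=\frac{r'-rq}{\sqrt{s_0(1-q^2)}},\qquad
B=\sqrt{\frac{(1-r^2)(1-r'^2)(1-\chi^2)}{s_0(1-q^2)}},
\]
and $A'$ is defined symmetrically. The number $1-rr'$ lies between $1-r^2$ and $1-r'^2$ and is at least their geometric mean. As $|\chi|\le\frac12$, it follows that $1-q\asymp s_0$ and $q\ge-\frac12$, so $1-q^2\asymp s_0$. Also $|\ip wn|\le\sqrt{1-r^2}$, and the $X$-derivatives of $r$ and $r'$ are $O(s_0)$. Consequently $B\asymp1$, and $A$, $A'$ and the $X$-derivatives of $A$, $A'$, $B$ are all $O(1)$. None of these constants depends on $c_0$.

Let $\hat f$ and $\hat f'$ be the normalised projections of $f$ and $f'$ on $\{u,u'\}^\perp$. Before normalisation these projections have length at least $\frac12$. Put $\gamma=|\hat f+\hat f'|/2\le1$.

\subsection{Two Intersection Bounds}

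Let $\rho=\kappa+\delta$, so that $|X|\le\rho$ on $\T_u$, and define
\[
H=\frac1{\delta\delta'}\int\Pr\nolimits_z\big(w\in\T_u\cap\T_{u'}\big)\,dX .
\]
For each $X$, \eqref{eq:density} and \eqref{eq:Y} show that $Y$ has bounded density. So $\Pr_z(w\in\T_u)\lesssim\min(1,\delta/\kappa)\lesssim\delta/\rho$, and this probability vanishes for $|X|>\rho$. The same argument applies to $\T_{u'}$, since $|dX'/dX|\asymp1$. This gives the first bound,
\begin{equation}\label{eq:crude}
H\lesssim\min(1/\delta,\,1/\delta').
\end{equation}

Call the pair $(u,u')$ \emph{regular} if $\delta\phi^2\le c_0$ and $\delta'\phi'^2\le c_0$. The second bound is that for regular pairs
\begin{equation}\label{eq:fine}
\gamma H\lesssim\frac{\one\{|b|\le2(\rho+\rho')\}}{\rho+\rho'} .
\end{equation}
The indicator comes from \eqref{eq:b}, and we may assume $\gamma>0$. Let $\Omega$ be the set of $z$ for which some $X$ gives $w\in\T_u\cap\T_{u'}$. For $z\in\Omega$, the condition $|Y|\le1$ and \eqref{eq:Y} give $|\ip zf|\lesssim1+|\phi|$. Hence, on the whole interval of $X$,
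\[
\kappa\,|\partial Y/\partial X|\lesssim\kappa(1+|\phi|)\le2\sqrt{c_0},
\]
and likewise for $Y'$. We now fix $c_0$ so small that, for $z\in\Omega$, the functions $F=X+\kappa Y$ and $F'=X'+\kappa'Y'$ satisfy
\begin{equation}\label{eq:opposite}
\partial F/\partial X\in[\tfrac12,2],\qquad-\partial F'/\partial X\in[\tfrac17,7].
\end{equation}
The planks require $|F|\le\delta$ and $|F'|\le\delta'$. For each $z\in\Omega$, the admissible values of $X$ thus have measure $\lesssim\min(\delta,\delta')$, so
\begin{equation}\label{eq:H}
H\lesssim\frac{\Pr(\Omega)}{\delta+\delta'} .
\end{equation}

It remains to bound $\Pr(\Omega)$. Membership in $\Omega$ depends only on the projection $\bar z$ on a plane in $\{u,u'\}^\perp$ that contains $\hat f$ and $\hat f'$. The unit vector $\theta=(\hat f+\hat f')/(2\gamma)$ satisfies $\ip\theta f\asymp\gamma\asymp\ip\theta{f'}$. Moving $\bar z$ along $\theta$ therefore changes $F$ and $F'$ in the same direction, while by \eqref{eq:opposite} moving $X$ changes them in opposite directions. Precisely, suppose that $\bar z$ and $\bar z+j\theta$ both come from $\Omega$, with admissible values $X_1$ and $X_2$. By \eqref{eq:Y}, \eqref{eq:opposite} and the mean value theorem,
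\[
|c_1(X_2-X_1)+c_2\kappa\gamma j|\le2\delta,\qquad|-c_3(X_2-X_1)+c_4\kappa'\gamma j|\le2\delta',
\]
with positive $c_1,\dots,c_4\asymp1$. Eliminating $X_2-X_1$ gives $\gamma(\kappa+\kappa')|j|\lesssim\delta+\delta'$. Integrating \eqref{eq:density} along lines parallel to $\theta$, we get $\gamma(\kappa+\kappa')\Pr(\Omega)\lesssim\delta+\delta'$. Trivially $\gamma(\delta+\delta')\Pr(\Omega)\le\delta+\delta'$. Adding these gives $\gamma(\rho+\rho')\Pr(\Omega)\lesssim\delta+\delta'$, and \eqref{eq:H} yields \eqref{eq:fine}.

\subsection{Summing over Pairs}

We have $|f-\hat f|^2\le2\ip nf^2=2\phi^2/d\le2\delta\phi^2$, and likewise for $f'$. For a pair that is not regular, $\delta\phi^2+\delta'\phi'^2\ge c_0$. In all cases, then,
\[
|f+f'|^2\lesssim\gamma\,\one_{\text{regular}}+\delta\phi^2+\delta'\phi'^2 .
\]
Multiply by $H$, and apply \eqref{eq:fine} to the first term and \eqref{eq:crude} to the others. This gives
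\[
|f+f'|^2H\lesssim\Big(\frac{\one\{|b|\le4\rho\}}{\rho}+\phi^2\Big)+\Big(\frac{\one\{|b|\le4\rho'\}}{\rho'}+\phi'^2\Big).
\]
By \eqref{eq:b}, it remains to integrate over $\chi$, over $|b|\le1$, and over the uniformly rotated pair $(u,u')$. In the first bracket we keep the condition $u\in E$ and drop all conditions on $u'$. The law of $u$ is $\sigma$ for every $\chi$ and $b$, the number $\rho$ depends only on $u$, and $\E[\phi^2\mid u]=d/(d-1)$. So the first bracket contributes $\lesssim\sigma(E)$. The second does too, by symmetry. Hence the right side of \eqref{eq:weight} is $\lesssim\sigma(E)$, which proves Lemma~\ref{lem:plank}. \qed

\end{document}
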